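# A FEASIBLE ALGORITHM FOR OPTIMIZING OVER THE EMBEDDINGS OF A DIAGONAL MATRIX INTO A SYMMETRIC MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a smooth function over a nonempty set $\mathcal C=\{Y\in\mathbb R^{n\times p}:Y^TY=I_p,\ Y^T\Lambda Y=\Delta\}$, where $\Lambda$ and $\Delta$ are diagonal. Borsdorf obtained subsequential convergence of an augmented Lagrangian method, assuming distinct diagonal entries of $\Delta$ and bounded multiplier estimates. However, $\mathcal C$ can be singular, multipliers need not exist, and we show that projecting onto $\mathcal C$ is NP-hard. We propose a feasible algorithm that needs neither assumption. In exact arithmetic, and given a smoothness bound for the objective, every accumulation point is proximally stationary, and therefore Bouligand stationary. All but $O(\varepsilon^{-2})$ iterates are $\varepsilon$-stationary, and the whole sequence converges for analytic or semialgebraic objectives. If the diagonal entries of $\Delta$ are distinct, the constraints enter the bound only through $p$ and the ratio of the spread of $\Lambda$ to the least gap of $\Delta$. The bound is thus uniform at and near the singularities. For repeated entries it also involves their nonzero distances to the eigenvalues of $\Lambda$.

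**Key words.** matrix embedding, Stiefel manifold, Ritz values, feasible method, Bouligand stationarity, iteration complexity

**AMS subject classifications.** 65F30, 90C30, 90C26, 49J52

## 1. Introduction.

The construction of localized atomic orbitals with prescribed occupation numbers leads to the set

$$\mathcal C=\{Y\in\mathbb R^{n\times p}:Y^TY=I_p,\ Y^T\Lambda Y=\Delta\},$$

where $\Lambda$ and $\Delta$ are diagonal [5]. Selecting one of its elements means solving

$$\min_{Y\in\mathcal C}f(Y).\tag{1.1}$$

Borsdorf [5] treats (1.1) by an augmented Lagrangian method on a manifold containing $\mathcal C$. His main result [5, Theorem 6.2] gives a subsequence converging to a Karush–Kuhn–Tucker (KKT) point. It requires the diagonal entries of $\Delta$ to be distinct, the multiplier estimates to stay bounded and the penalty parameters to tend to infinity, and it provides no rate.

We prove a stronger theorem for a different algorithm. The only condition on the constraints is $\mathcal C\ne\emptyset$, and all iterates lie in $\mathcal C$. Every accumulation point has the stationarity property that projected gradient descent would deliver, although we never project onto $\mathcal C$. Moreover, we bound the number of iterations. For distinct diagonal entries, at most

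$$O\big(p\,\kappa^3M\,(f(Y^0)-\min\nolimits_{\mathcal C}f+M)\,\varepsilon^{-2}\big)$$

iterates admit a unit tangent direction along which $f$ has slope below $-\varepsilon$. Here $M$ is a smoothness bound for $f$ and $\kappa$ is the spread of $\Lambda$ divided by the least gap of $\Delta$. Neither $n$ nor any measure of regularity of the constraints appears. Repeated entries cost the additional factor $\theta^2$ defined below. All results on the algorithm assume exact arithmetic, in the sense explained in section 5.

Section 2 fixes the notion of stationarity and explains why existing methods do not give this result. In section 3 we attach a quadratic cone to each distinct diagonal entry of $\Delta$ and show how these cones generate the nearby points of $\mathcal C$. Section 4 solves a subproblem on one cone. The algorithm is stated in section 5, and the main result, Theorem 6.3, is proved in section 6.

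We write $\langle A,B\rangle=\operatorname{trace}(B^TA)$ and $\operatorname{sym}(A)=(A+A^T)/2$. The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. Let

$$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \Delta=\operatorname{diag}(\delta_1I_{m_1},\dots,\delta_qI_{m_q}),$$

with $\lambda_1\le\dots\le\lambda_n$ and $\delta_1<\dots<\delta_q$. We call $\Delta$ *simple* if all $m_j=1$. We assume $\mathcal C\neq\emptyset$, which is equivalent to $\lambda_i\le\Delta_{ii}\le\lambda_{i+n-p}$ for all $i$ [9]. Put

$$\omega=\lambda_n-\lambda_1,\qquad \kappa=\frac{\omega}{\min_j(\delta_{j+1}-\delta_j)},$$

with $\kappa=1$ if $q=1$. Then $\kappa\ge1$ and $q\le2\kappa$. Let $\chi$ be the largest of $1$ and the ratios $\omega/|\lambda_i-\delta_j|$ with $m_j>1$ and $\lambda_i\ne\delta_j$, and set

$$\theta=\begin{cases}1&\text{if $\Delta$ is simple},\\ \sqrt{\kappa\chi}\,\max_jm_j&\text{otherwise.}\end{cases}$$

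The function $f$ is continuously differentiable near $\mathcal C$, and $M>0$ is such that for all $Y,Z\in\mathcal C$

$$\begin{gathered}\|\nabla f(Y)\|\le M,\qquad\|\nabla f(Z)-\nabla f(Y)\|\le M\|Z-Y\|,\\ f(Z)\le f(Y)+\langle\nabla f(Y),Z-Y\rangle+M\|Z-Y\|^2.\end{gathered}\tag{1.2}$$

Since $\mathcal C$ is compact, every $C^2$ function has such an $M$. From now on the constants hidden in $O(\cdot)$ are absolute unless we say otherwise.

## 2. The Problem.

### 2.1. Stationary Points.

A point $Y\in\mathcal C$ is a *KKT point* if $\nabla f(Y)=YS_1+\Lambda YS_2$ with symmetric $S_1,S_2$. For simple $\Delta$ this is the stationarity used in [5]. The point is *Bouligand stationary* if $\langle\nabla f(Y),E\rangle\ge0$ for every $E$ in the tangent cone of $\mathcal C$ at $Y$. Every local minimizer is Bouligand stationary. Two examples show the limits of an analysis based on multipliers.

**Example 2.1.** Let $\Lambda=\operatorname{diag}(0,1)$, $\Delta=0\in\mathbb R$ and $f(y)=e_2^Ty$. Then $\mathcal C=\{\pm e_1\}$, and there is no KKT point. Hence the conclusion of [5, Theorem 6.2] cannot hold for all data, whichever algorithm is used.

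**Example 2.2.** Let $\Lambda=\operatorname{diag}(-1,0,1)$ and $\Delta=0\in\mathbb R$. Then $\mathcal C$ consists of two great circles that cross at $\pm e_2$. If $\nabla f(e_2)=(g_1,g_2,g_3)^T$, then $e_2$ is Bouligand stationary only when $g_1=g_3=0$. Now let $y^k$ be the normalization of $e_2+(-g_1,0,g_3)^T/k$. On the sphere, the gradient of $f(y)-\frac k2y^T\Lambda y$ at $y^k$ tends to zero. So $e_2$ is a limit of approximate KKT points for *every* $f$.

For $K>0$ we measure stationarity by the least number $s_K(Y)\ge0$ such that

$$\langle\nabla f(Y),Z-Y\rangle\ge-s_K(Y)\|Z-Y\|-K\|Z-Y\|^2\qquad\text{for all }Z\in\mathcal C.\tag{2.1}$$

Clearly $s_K\le M$, and passing to limits in (2.1) shows that $s_K$ is lower semicontinuous. Letting $Z\to Y$ gives $\langle\nabla f(Y),E\rangle\ge-s_K(Y)\|E\|$ for every tangent direction $E$. The equality $s_K(Y)=0$ says that $Y$ is a nearest point of $\mathcal C$ to $Y-\nabla f(Y)/(2K)$. Such a point is called *proximally stationary*, and it is Bouligand stationary.

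### 2.2. Hardness of the Projection.

Proximally stationary points are usually computed by projected gradient descent. On $\mathcal C$ a single step of that method is intractable in general.

**Proposition 2.3.** *Let $n=p+1$, $\lambda_i=2i$ and $\delta_j=2j+1$, so that $\Delta$ is simple and $\kappa\le p$. Given a rational matrix $G$, it is NP-hard to find the signs of the entries of a nearest point of $\mathcal C$ to $G$.*

*Proof.* Let $Y\in\mathcal C$ and let $u$ be a unit vector orthogonal to its columns. Then $\Lambda Y-Y\Delta=uv^T$ for some $v$, so $Y_{ij}=u_iv_j/(\lambda_i-\delta_j)$. Cramer's rule in the basis $[Y\ u]$ gives

$$\sum_i\frac{u_i^2}{\lambda_i-x}=\frac{\det(\Delta-xI)}{\det(\Lambda-xI)}.$$

This determines each $u_i^2$ as a positive rational number, and the normalization of the columns then determines each $v_j^2$. The set $\mathcal C$ is invariant under sign changes of rows and columns. It therefore consists of the matrices $\operatorname{diag}(s)\widehat Y\operatorname{diag}(t)$, where $s,t$ are sign vectors and $\widehat Y$ is a fixed matrix. The squared entries of $\widehat Y$ are positive rationals computable in polynomial time.

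Given an integer matrix $A$, compute a rational $G$ with $\sum_{i,j}|G_{ij}\widehat Y_{ij}-A_{ij}|<1/2$. A nearest point to $G$ maximizes $\langle G,Y\rangle$, which differs from the integer $s^TAt$ by less than $1/2$. Its signs thus yield the maximum of $s^TAt$, whose computation is NP-hard [15]. □

### 2.3. Strategy and Earlier Work.

Augmented Lagrangian methods on manifolds have been developed considerably since [5]; see Liu and Boumal [10], Andreani et al. [1] and Birgin et al. [3]. They reach KKT points under constraint qualifications. No qualification that turns limits of approximate KKT points into KKT points can hold in Example 2.2. Yang, Gao and Yuan [19] obtain a rate for optimization over an intersection of manifolds. They assume intrinsic transversality, which they show to be equivalent to clean intersection, and this also fails in Example 2.2.

On arbitrary closed sets, Olikier and Waldspurger [13] show that projected gradient descent accumulates at Bouligand stationary points, and at proximally stationary points if the gradient is locally Lipschitz. This is the closest guarantee to ours. That method and the hybrid method of Yang and Lai [18] use projections onto the feasible set, to which Proposition 2.3 applies. Related methods for stratified sets, such as sets of matrices of bounded rank, are given in [12].

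Our strategy is to work on one quadratic cone at a time and to lift the result to $\mathcal C$ by a transformation that preserves both constraints exactly. Several ingredients are classical. The map in Lemma 3.1 is an Eichler transformation [8], and the block reflections have the compact form of [17]. The graph of $Y\in\mathcal C$ is a linear space in an intersection of two quadrics, and for $m_j=1$ our step is related to the passage to a residual linear space in Donagi's group law [6]. Section 4 uses the solutions of the generalized trust region problem [11] and of the Procrustes problem [16]. The last part of Theorem 6.3 follows the pattern of Attouch, Bolte and Svaiter [2]. What we add is the uniform description of $\mathcal C$ by these cones and the resulting algorithm and bounds.

## 3. Geometric Objects.

### 3.1. The Cones.

Partition $n\times p$ matrices as $Y=[Y_1,\dots,Y_q]$ with $Y_j\in\mathbb R^{n\times m_j}$, and partition $p\times p$ matrices conformally. Let $\bar Y_j$ be $Y$ with block $j$ removed, and put $B_j=\Lambda-\delta_jI$. For $Y\in\mathcal C$ the matrix $D_j=\bar Y_j^TB_j\bar Y_j$ is diagonal, invertible and independent of $Y$, and

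$$Y^TB_jY_j=0,\qquad\|B_j\|_2\le\omega,\qquad\omega\|D_j^{-1}\|_2\le\kappa.\tag{3.1}$$

If $q=1$, all terms containing $\bar Y_j$ are absent. Define

$$\begin{aligned}F_j(Y)&=\{x\in\mathbb R^n:\bar Y_j^TB_jx=0\},\\ \mathcal K_j(Y)&=\{W\in\mathbb R^{n\times m_j}:\bar Y_j^TB_jW=0,\ W^TB_jW=0\}.\end{aligned}$$

The cone $\mathcal K_j(Y)$ contains $Y_j$. The space $F_j(Y)$ has dimension $n-p+m_j$. The projector onto it along the range of $\bar Y_j$ is

$$\Pi_j=I-\bar Y_jD_j^{-1}\bar Y_j^TB_j,\qquad\|\Pi_j\|_2\le2\kappa.$$

Let $\mathcal S$ replace each diagonal block of a $p\times p$ matrix by its symmetric part, and set

$$L_Y(X)=X-Y\mathcal S(X^TY),\qquad G(Y)=L_Y(\nabla f(Y)).$$

Up to its diagonal blocks, this is the formula for the canonical gradient on the Stiefel manifold [7]. Since $\mathcal S$ is an orthogonal projector that commutes with transposition, $L_Y$ is self-adjoint, and its norm is at most $2$. By (1.2),

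$$\|G(Y)\|\le2M,\qquad\|G(Z)-G(Y)\|\le4M\|Z-Y\|\qquad(Y,Z\in\mathcal C).\tag{3.2}$$

For $X\in\mathbb R^{n\times m_j}$, let $L_{Y,j}(X)$ be the image under $L_Y$ of the matrix with $X$ in block $j$ and zeros elsewhere. Its $j$th block is $X-Y_j\operatorname{sym}(Y_j^TX)$, and its remaining columns are $-Y_jX^T\bar Y_j$. Moreover,

$$\langle\nabla f(Y),L_{Y,j}(X)\rangle=\langle G_j(Y),X\rangle.$$

### 3.2. A Feasible Step.

We want to lift a point of $\mathcal K_j(Y)$ near $Y_j$ to a point of $\mathcal C$. For this we need a family of isometries.

**Lemma 3.1.** *Let $B$ be symmetric, let $D=P^TBP$ be invertible, and suppose that $P^TBJ=0$ and $J^TBJ=0$. For any $A$ of suitable size put*

$$\mathcal E=\mathcal E[P,J,A]=I+(P-\tfrac12JA)D^{-1}A^TJ^TB.$$

*Then $\mathcal EJ=J$. If $P^TBx=P^TBx'=0$, then $(P-JA)^TB\mathcal Ex=0$ and $(\mathcal Ex)^TB\mathcal Ex'=x^TBx'$.*

*Proof.* The first claim is clear. Let $z=D^{-1}A^TJ^TBx$, so that $\mathcal Ex=x+Pz-\frac12JAz$, and define $z'$ likewise. Then $P^TB\mathcal Ex=Dz=A^TJ^TB\mathcal Ex$. Finally,

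$$(\mathcal Ex)^TB\mathcal Ex'=x^TBx'+z^TDz'-\tfrac12z^TDz'-\tfrac12z^TDz'.\qquad\square$$

Now fix $Y\in\mathcal C$, an index $j$ and $W=Y_j+X\in\mathcal K_j(Y)$. Write $P=\bar Y_j$, $B=B_j$ and $D=D_j$. For $A\in\mathbb R^{m_j\times(p-m_j)}$ define

$$U=\mathcal E[P,Y_j,A]\,W,\qquad V=U(U^TU)^{-1/2},\qquad\Phi(A)=(I+V^TY_j)^{-1}V^TP.\tag{3.3}$$

**Lemma 3.2.** *There is an absolute constant $c>0$ such that the following holds if $\rho:=\|X\|\le c/\kappa$. The map $\Phi$ is a contraction of the ball $\|A\|\le1$ into itself with ratio at most $1/2$. With $A$ its fixed point, define $Y^+$ by*

$$Y_j^+=V,\qquad\bar Y_j^+=P-(Y_j+V)A.\tag{3.4}$$

(i) *We have $Y^+\in\mathcal C$ and $Y^+=Y+L_{Y,j}(X)+O(\kappa\rho^2)$.*

(ii) *For each $i$ there is a linear map $R_i$, defined on the $n\times m_i$ matrices with columns in $F_i(Y)$, that maps $\mathcal K_i(Y)$ onto $\mathcal K_i(Y^+)$ and satisfies $\|R_iX'-X'\|=O(\kappa\rho\|X'\|)$. Moreover, $R_jW=Y_j^+$, and $R_iY_i=Y_i^+$ for $i\ne j$.*

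*Proof.* By (3.1),

$$U=W+(P-\tfrac12Y_jA)D^{-1}A^TY_j^TBX.$$

On the unit ball, $U$ is therefore a $2\kappa\rho$-Lipschitz function of $A$ that equals $W$ at $A=0$. In particular, $E:=U-Y_j$ has norm at most $3c$. For small $c$, the binomial series for $(U^TU)^{-1/2}$ and the Neumann series for $(I+V^TY_j)^{-1}$ show that $V$ and $\Phi$ are $O(1)$-Lipschitz functions of $E$, with

$$V=Y_j+E-Y_j\operatorname{sym}(Y_j^TE)+O(\|E\|^2),\qquad\Phi=\tfrac12E^TP+O(\|E\|^2).$$

The constants do not depend on the dimensions, since the Frobenius norm is submultiplicative and $\|Y\|_2=1$. Thus $\Phi(0)=O(\rho)$, and $\Phi$ is $O(\kappa\rho)$-Lipschitz in $A$. This gives the contraction property for small $c$, and the fixed point satisfies $\|A\|\le2\|\Phi(0)\|=O(\rho)$. Hence $E=X+O(\kappa\rho^2)$. Substituting into (3.4) gives the expansion in (i).

To prove feasibility, put $\Sigma=Y_j+V$. For any linear combination $Q$ of $I$ and $B$, let $N_Q=\Sigma^TQY_j$. We claim that

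$$Y_j^TQP=0,\qquad V^TQV=Y_j^TQY_j,\qquad V^TQP=N_QA.\tag{3.5}$$

For $Q=I$ the last identity is the fixed point equation. For $Q=B$, Lemma 3.1 gives $V^TBV=0$ and $V^TB(P-Y_jA)=0$. The remaining identities are clear, and the general case follows by linearity. From (3.5) we obtain

$$V^TQ\Sigma=N_Q,\qquad\Sigma^TQ\Sigma=N_Q+N_Q^T,\qquad\Sigma^TQP=N_QA.\tag{3.6}$$

Consequently $V^TQ(P-\Sigma A)=0$ and $(P-\Sigma A)^TQ(P-\Sigma A)=P^TQP$. So $(Y^+)^TQY^+=Y^TQY$, and the choices $Q=I$ and $Q=\Lambda$ prove (i).

For (ii), first let $i\neq j$ and take $Q=B_i$. Then

$$N_Q=2(\delta_j-\delta_i)I+(V-Y_j)^TQY_j=2(\delta_j-\delta_i)\big(I+O(\kappa\rho)\big)$$

is invertible for small $c$. By (3.6), the matrix $R_i=I-\Sigma N_Q^{-1}\Sigma^TQ$ satisfies

$$R_i^TQR_i=Q,\qquad R_iY_j=-V,\qquad R_iP=P-\Sigma A.$$

It therefore maps $F_i(Y)$ into $F_i(Y^+)$ and $Y_i$ to $Y_i^+$. For $x\in F_i(Y)$ we have $Y_j^TQx=0$. Hence $\Sigma^TQx=(V-Y_j)^TQx$, and so $\|R_ix-x\|=O(\kappa\rho\|x\|)$.

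For $i=j$, put $P_1=P-Y_jA$. Then $P_1^TBP_1=D$, $P_1^TBV=0$ and $P_1-VA=\bar Y_j^+$, so Lemma 3.1 applies to both isometries in

$$R_jX'=\mathcal E[P_1,V,A]\ \mathcal E[P,Y_j,A]\ X'\,(U^TU)^{-1/2}.$$

The columns of $R_jX'$ lie in $F_j(Y^+)$, the matrix $(R_jX')^TB(R_jX')$ is congruent to $X'^TBX'$, and $R_jW=V$. Each of the three factors multiplying $X'$ is $I+O(\kappa\rho)$.

In both cases $R_i$ is injective for small $c$, and thus bijective, since $F_i(Y)$ and $F_i(Y^+)$ have the same dimension. It therefore maps one cone onto the other. □

For $m_j=1$ the step has a simple meaning. The choice $Q=B-(N_B/N_I)I$ gives $N_Q=0$. By (3.6), $\Sigma$ is then a Ritz vector of $\Lambda$ from the range of $[Y\ \Sigma]$. The matrix $Y^+$ arises from $Y$ by the Householder reflection along this Ritz vector, followed by a sign change of column $j$.

### 3.3. Decomposition of a Feasible Displacement.

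The next lemma is a converse to Lemma 3.2. Up to a quadratic error, every short displacement within $\mathcal C$ is a sum of displacements coming from the cones.

**Lemma 3.3.** *Let $Y,Z\in\mathcal C$ and $\rho:=\|Z-Y\|\le1/\kappa$. Then there is an $X=[X_1,\dots,X_q]$ with $Y_j+X_j\in\mathcal K_j(Y)$ for all $j$ and*

$$\|X\|=O(\kappa\rho),\qquad Z-Y=L_Y(X)+O(\kappa^2\rho^2).$$

*Proof.* For an arbitrary $E\in\mathbb R^{n\times p}$ put $\Pi(E)=[\Pi_1E_1,\dots,\Pi_qE_q]$. Then $\Pi(E)=E-YS$, where $S_{jj}=0$ and $S_{ij}=Y_i^TB_jE_j/(\delta_i-\delta_j)$ for $i\ne j$. Since $L_Y(YS)=Y(S-S^T)$, we get

$$E-L_Y(\Pi(E))=Y\Omega,\qquad\Omega=\mathcal S(E^TY)+S-S^T.\tag{3.7}$$

Using $B_i+(\delta_i-\delta_j)I=B_j$, the blocks of $\Omega$ are

$$\Omega_{jj}=\operatorname{sym}(Y_j^TE_j),\qquad\Omega_{ij}=\frac{Y_i^TB_jE_j+E_i^TB_jY_j}{\delta_i-\delta_j}\quad(i\ne j).\tag{3.8}$$

Now take $E=Z-Y$. As $Y$ and $Z$ are feasible, $\Omega_{jj}=-\frac12E_j^TE_j$ and $\Omega_{ij}=-E_i^TB_jE_j/(\delta_i-\delta_j)$. Hence $\|\Omega\|\le\kappa\rho^2$.

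It remains to move $Y_j+\Pi_jE_j$ onto the cone. With $P,B,D$ as before, put

$$N=D+P^TB\bar Z_j=2D\big(I+\tfrac12D^{-1}P^TB\bar E_j\big).$$

This matrix is invertible because $\kappa\rho\le1$. Define

$$A=N^{-1}P^TBZ_j,\qquad W_j=Z_j-(P+\bar Z_j)A.$$

Then $P^TBW_j=0$. By (3.1) for $Y$ and for $Z$,

$$Z_j^TBZ_j=0,\qquad(P+\bar Z_j)^TBZ_j=NA,\qquad(P+\bar Z_j)^TB(P+\bar Z_j)=N+N^T.$$

So $W_j^TBW_j=0$, that is, $W_j\in\mathcal K_j(Y)$. Since $P^TBZ_j=P^TBE_j$, we have $\|A\|\le\kappa\|E_j\|$ and $A=\frac12D^{-1}P^TBE_j+O(\kappa^2\rho\|E_j\|)$. Therefore

$$X_j:=W_j-Y_j=E_j-2PA-\bar E_jA=\Pi_jE_j+O(\kappa^2\rho\|E_j\|).$$

Summing the squared errors gives $X=\Pi(E)+O(\kappa^2\rho^2)$. Both claims now follow from (3.7) and $\|\Pi_j\|_2\le2\kappa$. □

## 4. Solving the Subproblem on a Cone.

For $m_j=1$ we can project onto $\mathcal K_j(Y)$ exactly. For $m_j>1$ we change the metric and, if necessary, accept an approximate projection. The following lemma covers both cases.

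**Lemma 4.1.** *Let $Y\in\mathcal C$, let $H\in\mathbb R^{n\times m_j}$ with $\|H\|\le1$, and let $0<\eta\le1/2$. One can compute $W=Y_j+X\in\mathcal K_j(Y)$ and $d\ge0$ such that*

$$\langle H,X\rangle=-d^2,\qquad\|X\|^2\le2d^2,\tag{4.1}$$

*and, for all $W'\in\mathcal K_j(Y)$,*

$$\langle H,W'-W\rangle\ge-7\theta(d+\eta)\|W'-W\|-7\theta^2\|W'-W\|^2.\tag{4.2}$$

*If $m_j=1$, this takes $O(n^3)$ operations and at most one zero of a monotone scalar function. Otherwise it takes $O(n^3+nm_j^4\log^2(1/\eta))$ operations.*

*Proof.* Write $m=m_j$ and $B=B_j$. Choose an orthonormal basis of $F_j(Y)$ in which the form $x^TBx$ is diagonal, with coefficients $\beta_r$. We work in this basis, replacing $H$ by its orthogonal projection. The cone consists of the matrices whose rows $w_r^T$ satisfy $\sum_r\beta_rw_rw_r^T=0$.

*The metric.* Put $|X|^2=\sum_r\nu_r\|x_r\|^2$, where $x_r^T$ are the rows of $X$. If $m=1$ or $\beta_r=0$, let $\nu_r=1$. Otherwise let $\nu_r=|\beta_r|/\beta$, where $\beta$ is the least nonzero $|\beta_r|$.

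To bound these weights for $m>1$, let $x$ be a basis vector with $\beta_r\ne0$. Since $\ker B\subset F_j(Y)$, the vector $x$ is orthogonal to $\ker B$, so $\|Bx\|\ge\omega/\chi$. For every $y\in\mathbb R^n$ we have

$$y^TBx=(\Pi_jy)^TBx=\beta_r(\Pi_jy)^Tx,$$

whence $\|Bx\|\le2\kappa|\beta_r|$. As $|\beta_r|\le\omega$, all weights are at most $2\kappa\chi$. In every case, therefore,

$$\|X\|\le|X|,\qquad m|X|\le\sqrt2\,\theta\|X\|.\tag{4.3}$$

*Reduction.* Define

$$h(W')=\langle H,W'-Y_j\rangle+\tfrac12|W'-Y_j|^2,$$

so that $h(Y_j)=0$ and $h\ge-1/2$. It suffices to find $W$ in the cone with $h(W)\le0$ and

$$h(W')\ge h(W)-3\xi\ell-2\ell^2\qquad\text{for all }W'\in\mathcal K_j(Y),\tag{4.4}$$

where $\xi=(\eta^2-h(W))^{1/2}$ and $\ell=m|W'-W|$. Indeed, $h(W)\le0$ gives $d^2:=-\langle H,X\rangle\ge|X|^2/2$, which proves (4.1). Also $\xi\le d+\eta$ and

$$h(W')-h(W)\le\langle H,W'-W\rangle+\sqrt2\,d\,|W'-W|+\tfrac12|W'-W|^2.$$

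Together with (4.3) and (4.4), this gives (4.2). Note that any minimizer of $h$ on the cone qualifies.

*The case $m=1$.* We project $w^0=Y_j-H$ onto the cone. If the form is semidefinite, the cone is a subspace. Otherwise, for $-1/\beta_{\max}<t<-1/\beta_{\min}$, put

$$w_r(t)=\frac{w_r^0}{1+t\beta_r},\qquad\psi(t)=\sum_r\beta_rw_r(t)^2.$$

The function $\psi$ is nonincreasing. If it has a zero $t$, take $w=w(t)$.

If not, suppose that $\psi<0$, the other sign being symmetric. Then $w_r^0=0$ whenever $\beta_r=\beta_{\max}$. Take $t=-1/\beta_{\max}$ and the limit $w$ of $w(\cdot)$ there. Then adjust one coordinate with $\beta_r=\beta_{\max}$ so that $w$ lies on the cone.

In either case $(1+t\beta_r)w_r=w_r^0$ and $1+t\beta_r\ge0$ for all $r$. Thus $w$ minimizes the convex function $\|w-w^0\|^2+t\sum_r\beta_rw_r^2$, and it is a nearest point of the cone.

*The case $m>1$.* Multiply row $r$ by $\sqrt{\nu_r}$ and group the rows by the sign of $\beta_r$. The cone becomes $\{(T,U,V):U^TU=V^TV\}$, where $T$ holds the rows with $\beta_r=0$. We name the other groups so that $U$ has $a$ rows and $V$ has $b\ge a$ rows. Up to a constant, $h$ is half the squared distance to some triple $(T^0,U^0,V^0)$, so we take $T=T^0$.

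The constraint is equivalent to $V=QU$ for some $Q\in\mathbb R^{b\times a}$ with orthonormal columns. For fixed $U$, the best $Q$ is an orthonormal polar factor of $V^0U^T$, and the least value of $h$ is

$$\phi(U)=\|U\|^2-\langle U^0,U\rangle-\|V^0U^T\|_*+\text{const}.\tag{4.5}$$

Suppose first that $a\ge m$. For a fixed Gram matrix $S^2$ with $S$ positive semidefinite, the best $U$ is an orthonormal polar factor of $U^0S$ multiplied by $S$. Its range can be chosen in any given $m$-dimensional subspace containing the range of $U^0$. The same holds for $V$, so we may assume $a=b=m$. For fixed orthogonal $Q$, the best $U$ is then $(U^0+Q^TV^0)/2$, and the best $Q$ is a polar factor of $V^0(U^0)^T$. This gives a minimizer of $h$.

If $a=0$, then $V=0$ and nothing remains to be done. So let $0<a<m$. A *probe of size $s$* is an $a\times m$ matrix with a single nonzero entry $\pm s$, where $s\in[\eta,1]$ is a power of two. Start from the $U$-part of $Y_j$, for which $\phi(U)\le0$. As long as some probe $E$ satisfies

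$$\phi(U+E)<\phi(U)-\xi^2,\qquad\xi^2=\eta^2-\phi(U),$$

replace $U$ by $U+E$. Each replacement more than doubles $\xi^2$, and $\eta^2\le\xi^2\le1$ throughout. There are thus $O(\log(1/\eta))$ rounds. Each round examines $O(m^2\log(1/\eta))$ probes, at a cost of $O(nm^2)$ each. Let $W$ consist of $T^0$, the final $U$ and the best corresponding $V$. Then $h(W)=\phi(U)\le0$.

To verify (4.4), we may assume $\ell\le1$, because $h\ge-1/2$. By (4.5), the function

$$g(E)=\phi(U+E)-\phi(U)-\|E\|^2$$

is concave. It vanishes at $0$ and is at least $-\xi^2-s^2$ at every probe of size $s$. Choose a probe size $s$ with $\max(\ell,\xi)\le s\le2\max(\ell,\xi)$. Let $U'$ be the $U$-part of $W'$. The moduli of the entries of $E=U'-U$ sum to at most $\sqrt{am}\,\|E\|\le\ell$. So $E$ is a convex combination of $0$ and probes of size $s$, with total weight at most $\ell/s$ on the probes. Therefore

$$h(W')-h(W)\ge g(E)\ge-\frac\ell s(\xi^2+s^2)\ge-\ell(3\xi+2\ell).\qquad\square$$

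## 5. The Algorithm.

We now visit the cones in turn and lift each solution to $\mathcal C$. A starting point can be computed as in [5, section 2].

---

**Algorithm 5.1** Feasible algorithm for (1.1)

**Require:** $Y^0\in\mathcal C$ and $\mu>0$.

For $k=0,1,2,\dots$:

1. Set $Y=Y^k$ and $\eta_k=1/(2\kappa(k+1)^2)$.
2. For $j=1,\dots,q$:
   - (a) Apply Lemma 4.1 with $H=G_j(Y)/\mu$ and $\eta=\eta_k$, obtaining $W$ and $d_j=d$.
   - (b) Replace $Y$ by the point $Y^+$ of (3.4).
3. Set $Y^{k+1}=Y$ and $\zeta_k=(d_1^2+\dots+d_q^2)^{1/2}$.

---

We assume exact arithmetic and count an eigenvalue or singular value decomposition of order $n$ as $O(n^3)$ operations. We also regard the zero of $\psi$ and the fixed point of $\Phi$ as computed exactly. Both are limits of iterations that halve an error bound at every step, for all data. These steps cost $O(n)$ and $O(npm_j)$ operations, respectively.

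Apart from these, iteration $k$ needs $q$ gradients of $f$ and

$$O\Big(qn^3+n\log^2(1/\eta_k)\sum_{m_j>1}m_j^4\Big)$$

operations. The algorithm has no multiplier estimates and no penalty parameters.

## 6. Convergence.

Throughout this section $\mu=C_0\kappa M$, where $C_0$ is the absolute constant fixed in the next lemma. Larger values of $\mu$ are also covered, since $M$ in (1.2) may be increased.

**Lemma 6.1.** *If $C_0$ is sufficiently large, Algorithm 5.1 is well defined and all its points lie in $\mathcal C$. The $j$th inner step has length $O(d_j)$, and*

$$f(Y^k)-f(Y^{k+1})\ge\tfrac\mu2\zeta_k^2,\qquad\|Y^{k+1}-Y^k\|=O(\sqrt q\,\zeta_k).\tag{6.1}$$

*Proof.* By (3.2), $\|H\|\le2/(C_0\kappa)$, and (4.1) gives $\|X\|\le2\|H\|$. So Lemmas 4.1 and 3.2 apply if $C_0\ge\max(2,4/c)$. They give $\|Y^+-Y\|=O(\|X\|)=O(d_j)$. By (1.2) and Lemma 3.2(i),

$$f(Y^+)\le f(Y)+\langle G_j(Y),X\rangle+O(\kappa M\|X\|^2)\le f(Y)-\mu d_j^2+O(\kappa Md_j^2).$$

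The last term is at most $\mu d_j^2/2$ for large $C_0$. Summing over $j$ proves (6.1). □

Step $j$ makes the current point nearly stationary on one cone, but the later steps move that cone. Lemma 3.2(ii) shows that they move it by linear maps close to the identity, which also carry the $j$th block along. This lets us transfer (4.2) to the end of the iteration, even near a singular point.

**Lemma 6.2.** *There is an absolute constant $C_1$ such that, with $K=C_1\theta^2\kappa^3M$,*

$$s_K(Y^{k+1})=O\big(\theta\sqrt q\,\kappa^2M(\zeta_k+\eta_k)\big).\tag{6.2}$$

*Proof.* Put $Y'=Y^{k+1}$ and $\tau=\sum_jd_j\le\sqrt q\,\zeta_k$. If $\kappa\tau$ exceeds a fixed absolute constant, (6.2) follows from $s_K\le M$. So we may assume that $\kappa\tau$ is below a sufficiently small absolute constant.

Fix $j$. Let $\widetilde Y$ be the point before step $j$, and let $W$ be the matrix computed in that step. Compose the maps $R_j$ that Lemma 3.2(ii) provides for the steps $j,\dots,q$. The result is a linear map $R$ that takes $\mathcal K_j(\widetilde Y)$ onto $\mathcal K_j(Y')$ and satisfies $RW=Y_j'$. Its distance from the identity is at most

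$$\prod_i\big(1+O(\kappa d_i)\big)-1=O(\kappa\tau)\le\tfrac12.$$

Hence, whenever $Y_j'+X_j\in\mathcal K_j(Y')$, there is an $\widetilde X$ with

$$W+\widetilde X\in\mathcal K_j(\widetilde Y),\qquad\|\widetilde X\|\le2\|X_j\|,\qquad\|X_j-\widetilde X\|=O(\kappa\tau\|X_j\|).$$

Now write

$$\langle G_j(Y'),X_j\rangle=\langle G_j(\widetilde Y),\widetilde X\rangle+\langle G_j(Y')-G_j(\widetilde Y),\widetilde X\rangle+\langle G_j(Y'),X_j-\widetilde X\rangle.$$

We bound the first term by (4.2), and the second by (3.2) and $\|Y'-\widetilde Y\|=O(\tau)$. This yields

$$\langle G_j(Y'),X_j\rangle\ge-\epsilon_j\|X_j\|-28\mu\theta^2\|X_j\|^2,\tag{6.3}$$

where

$$\epsilon_j=O\big(\mu\theta(d_j+\eta_k)+M\tau+\kappa\tau\|G_j(Y')\|\big).$$

Since $\|G(Y')\|\le2M$ and $q\le2\kappa$, the vector $\epsilon=(\epsilon_j)$ has Euclidean norm $O(\theta\sqrt q\,\kappa M(\zeta_k+\eta_k))$.

Finally, let $Z\in\mathcal C$ and $\rho=\|Z-Y'\|$. If $\rho>1/\kappa$, then $\langle\nabla f(Y'),Z-Y'\rangle\ge-\kappa M\rho^2$. Otherwise take $X$ from Lemma 3.3 and sum (6.3) over $j$ to obtain

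$$\begin{aligned}\langle\nabla f(Y'),Z-Y'\rangle&\ge\langle G(Y'),X\rangle-O(\kappa^2M\rho^2)\\&\ge-O(\kappa\|\epsilon\|)\,\rho-O(\theta^2\kappa^3M)\,\rho^2.\end{aligned}$$

This proves (6.2). □

The quantity $\zeta_k$ is computed by the algorithm, so (6.2) also provides a stopping criterion. The main result now follows.

**Theorem 6.3.** *There are absolute constants $C_0,C_1,C_2$ with the following property. Let $\mathcal C\ne\emptyset$, let $f$ satisfy (1.2), and let $\{Y^k\}$ be generated by Algorithm 5.1 from any $Y^0\in\mathcal C$ with $\mu=C_0\kappa M$. Put*

$$K=C_1\theta^2\kappa^3M,\qquad\Gamma=C_2\,\theta^2q\,\kappa^3M\,\big(f(Y^0)-\min\nolimits_{\mathcal C}f+M\big).$$

(i) *All $Y^k$ lie in $\mathcal C$, the values $f(Y^k)$ are nonincreasing, and*

$$\sum_{k\ge1}s_K(Y^k)^2\le\Gamma.$$

*In particular, for every $\varepsilon>0$, at most $\Gamma/\varepsilon^2$ indices $k\ge1$ have $s_K(Y^k)>\varepsilon$.*

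(ii) *Every accumulation point $Y_*$ satisfies*

$$\langle\nabla f(Y_*),Z-Y_*\rangle\ge-K\|Z-Y_*\|^2\qquad\text{for all }Z\in\mathcal C.$$

*It is therefore proximally stationary and Bouligand stationary.*

(iii) *If $\Delta$ is simple and $\lambda_j<\delta_j<\lambda_{j+n-p}$ for all $j$, then every accumulation point is a KKT point, even if $\mathcal C$ is singular there.*

(iv) *If $f$ is real analytic near $\mathcal C$ or semialgebraic, then $\sum_k\|Y^{k+1}-Y^k\|<\infty$, and the whole sequence converges.*

*Proof.* (i) By (6.1), $\sum_k\zeta_k^2\le2(f(Y^0)-\min_{\mathcal C}f)/\mu$. Also $\sum_k\eta_k^2\le1/\kappa^2$. Squaring (6.2) and summing gives the bound.

(ii) By (i), $s_K(Y^k)\to0$, and $s_K$ is lower semicontinuous.

(iii) Let $Y$ be an accumulation point, with columns $y_j$. By (ii) and Lemma 3.2(i),

$$\langle G_j(Y),x\rangle\ge-o(\|x\|)\qquad\text{as }x\to0\text{ with }y_j+x\in\mathcal K_j(Y).\tag{6.4}$$

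The space $\mathbb R^n$ is the $B_j$-orthogonal direct sum of $F_j(Y)$ and the range of $\bar Y_j$. By hypothesis, $B_j$ has at least $j$ negative and $p-j+1$ positive eigenvalues. The matrix $D_j$ has exactly $j-1$ negative and $p-j$ positive ones. So the form $x^TB_jx$ is indefinite on $F_j(Y)$. We claim that

$$\langle G_j(Y),x\rangle=0\qquad\text{for all }x\in F_j(Y)\text{ with }y_j^TB_jx=0.\tag{6.5}$$

If the functional $x\mapsto y_j^TB_jx$ is nonzero on $F_j(Y)$, then near $y_j$ the cone is a smooth hypersurface of $F_j(Y)$. Its tangent space is the kernel of this functional, so (6.4) gives (6.5). If the functional vanishes, the cone contains the line $y_j+\mathbb Rx$ for every $x\in F_j(Y)$ with $x^TB_jx=0$. Such vectors span $F_j(Y)$ because the form is indefinite, and (6.5) follows again.

Now let $E$ satisfy the linearized constraints $\operatorname{sym}(Y^TE)=\operatorname{sym}(Y^T\Lambda E)=0$. Then (3.7) and (3.8) give $E=L_Y(\Pi(E))$. Moreover, $y_j^TB_j\Pi_jE_j=y_j^TB_jE_j=0$ for each $j$. By (6.5),

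$$\langle\nabla f(Y),E\rangle=\langle G(Y),\Pi(E)\rangle=0.$$

The orthogonal complement of the space of these $E$ consists of the matrices $YS_1+\Lambda YS_2$ with $S_1,S_2$ symmetric. This proves (iii).

(iv) Let $\varphi$ equal $f$ on $\mathcal C$ and $+\infty$ elsewhere. Its limiting subdifferential is $\partial\varphi(Y)=\nabla f(Y)+N_{\mathcal C}(Y)$, where $N_{\mathcal C}$ is the limiting normal cone. By (2.1), the point $Y$ minimizes the convex function

$$Z\mapsto\langle\nabla f(Y),Z\rangle+s_K(Y)\|Z-Y\|+K\|Z-Y\|^2$$

over $\mathcal C$. By the necessary optimality condition [14, Theorem 8.15], the negative of one of its subgradients at $Y$ lies in $N_{\mathcal C}(Y)$. Hence

$$\operatorname{dist}(0,\partial\varphi(Y))\le s_K(Y).$$

We use the Łojasiewicz inequality of [4, Theorem 3.1]. It states that if $\varphi$ is subanalytic and continuous on its closed domain, and if $0\in\partial\varphi(Y_*)$, then there are $\alpha\in[0,1)$ and $\gamma>0$ with

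$$|\varphi(Y)-\varphi(Y_*)|^\alpha\le\gamma\operatorname{dist}(0,\partial\varphi(Y))$$

for all $Y$ near $Y_*$ with $\varphi(Y)\neq\varphi(Y_*)$. By (ii), it applies at every accumulation point.

Put $r_k=f(Y^k)-\lim_lf(Y^l)$. If some $r_k$ is zero, the sequence is eventually constant by (6.1). So let all $r_k$ be positive. The accumulation points form a compact set on which $f$ is constant. Cover it by finitely many neighborhoods of the above kind and take the largest exponent $\alpha$. With (6.2) we obtain, for all large $k$,

$$r_k^\alpha\le\gamma_1(\zeta_{k-1}+\eta_{k-1}),$$

where $\gamma_1$ may depend on all the data. Concavity and (6.1) give

$$r_k^{1-\alpha}-r_{k+1}^{1-\alpha}\ge(1-\alpha)\,r_k^{-\alpha}\,\mu\zeta_k^2/2.$$

Combining these two inequalities with the arithmetic–geometric mean inequality, we find a constant $\gamma_2$ such that

$$2\zeta_k\le\zeta_{k-1}+\eta_{k-1}+\gamma_2\big(r_k^{1-\alpha}-r_{k+1}^{1-\alpha}\big).$$

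Since $\sum_k\eta_k<\infty$, summation gives $\sum_k\zeta_k<\infty$. The claim follows from (6.1). □

For simple $\Delta$, the setting of [5], we have $\theta=1$ and $q=p$. The constants $K$ and $\Gamma$ then do not depend on how close the $\delta_j$ are to the eigenvalues of $\Lambda$, or on how close these eigenvalues are to each other. Example 2.1 shows that the strict inequalities in (iii) cannot simply be omitted. Example 2.2 satisfies them, so Algorithm 5.1 accumulates at the crossing point only if that point is a KKT point.

## 7. Conclusion.

We have shown that the displacements near any point of $\mathcal C$ are described, up to a quadratic error, by one quadratic cone for each distinct diagonal entry of $\Delta$. This leads to a feasible algorithm whose accumulation points are proximally stationary for all data with $\mathcal C\ne\emptyset$, although projection onto $\mathcal C$ is NP-hard. Compared with [5, Theorem 6.2], the assumptions of distinct diagonal entries and bounded multipliers are removed. In addition we obtain an $O(\varepsilon^{-2})$ bound and, for analytic or semialgebraic objectives, convergence of the whole sequence.

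The guarantees concern stationarity and do not assert global optimality. We have not analyzed rounding errors or carried out numerical tests. We also do not know whether the dependence on $\kappa$, or on $\chi$ in the case of repeated entries, can be removed.
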